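# Learning to Forecast Gaussian Time Series without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of linear forecasters from a single trajectory, with performance measured by the population risk. We show that this is possible for every stationary Gaussian process, with a sample size that does not depend on the process. No mixing, ergodicity, spectral density or stability margin is assumed. At constant confidence, $\widetilde\Theta(d^2/\epsilon)$ observations are necessary and sufficient to come within $\epsilon$ of the best linear state space forecaster with $d$ states. For forecasters of polynomially bounded norm and $\epsilon\le 1/d$, the sample complexity at confidence $1-\delta$ is $\widetilde\Theta(d/(\epsilon\delta))$. Our algorithm is improper, and this is unavoidable: proper learning fails at every sample size, already for $d=1$.

## 1. Introduction

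Linear filters are the standard forecasting tools of signal processing, control and econometrics. A filter is usually fitted to one recorded trajectory and then applied to other stretches of the same process. Its quality is then measured by its population risk, the mean squared error on an independent realization. The classical analysis of this risk assumes a linear process with a well-behaved spectral density (Shibata, 1980; Goldenshluger and Zeevi, 2001). Ing and Wei (2005) compare it with the risk on the observed realization.

Statistical learning theory asks instead that the learner compete with the best member of a hypothesis set, whether or not that member describes the process. Guarantees of this agnostic type were given for $\beta$-mixing processes by Yu (1994), Meir (2000) and Mohri and Rostamizadeh (2009), and under weak dependence by Alquier and Wintenberger (2012). Closest to our setting, McDonald et al. (2011, 2017) bounded the population risk of autoregressive and state space forecasters in terms of $\beta$-mixing coefficients.

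These bounds become vacuous as the dependence grows, and for general regression problems this cannot be repaired. Nagaraj et al. (2020) proved that the minimax error of agnostic least squares with Markovian data grows with the mixing time. Ziemann et al. (2023) gave sharp rates without realizability, but only after a burn-in period determined by the mixing coefficients.

Several lines of work avoid mixing by changing the problem. Simchowitz et al. (2018) and Ziemann (2024) assume that the model is correctly specified. Shalizi and Kontorovich (2013) and Han et al. (2024) evaluate the learner on the continuation of the observed path. On-line methods bound the regret along that path (Anava et al., 2013; Hazan et al., 2017; Ghai et al., 2020). Even there, filters with long memory are an obstacle: the guarantee of Rashidinejad et al. (2020) for such Kalman filters requires real eigenvalues. This leaves open whether linear forecasters can be learned agnostically, in population risk, with no control on the dependence. To our knowledge, no finite sample size valid for all stationary Gaussian processes was known, even for competing with first-order autoregressions.

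We answer this question for Gaussian processes and determine the sample complexity. Consider the forecasters with $d$ states and norm at most $B\in[2,\infty]$. We give an algorithm that comes within $\epsilon$ of the best of them, with probability $1-\delta$, from
$$\widetilde O\Big(\frac{d\,\min\{d,\log B\}}{\epsilon\delta}\Big)$$
observations of any centered stationary Gaussian process of variance at most one. Our lower bounds match this up to logarithmic factors in the two cases described in the abstract. In particular, the factor $1/\delta$ cannot be replaced by $\log(1/\delta)$, and the number of parameters does not determine the sample complexity. We also show that no such guarantee holds for all stationary processes.

The analysis has three ingredients. First, disjoint frequency bands of a stationary Gaussian process are independent, however strong the dependence in time, and the logarithm of the risk is bounded by a sum of losses attached to the bands. Second, we run an on-line algorithm across the bands, so that frequency plays the role of time. Third, bands that contain sharp spectral peaks are handled by the square of a Prony polynomial, whose population risk can be certified from one realization.

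Section 2 describes the learning scenario. Section 3 reduces the risk to band losses. Sections 4 and 5 treat sharp peaks and the on-line algorithm. Section 6 gives the full algorithm and its guarantee, and Section 7 gives the lower bounds.

## 2. Preliminaries

The learner observes $Y_1,\ldots,Y_n$, where $(Y_t)_{t\in\mathbb Z}$ is a real, centered, stationary Gaussian process with $\mathbb E[Y_0^2]\le1$. The bound on the variance only fixes the scale.

Let $\mathbb T$ be the unit circle and $m$ the uniform probability measure on it. The process has a spectral measure $\mu$ on $\mathbb T$, invariant under conjugation, with $\mu(\mathbb T)\le 1$. It has a representation $Y_t=\int z^t\,d\zeta$ (Brockwell and Davis, 1991, Chapter 4). The integrals $\zeta(f)=\int f\,d\zeta$ are jointly Gaussian, with
$$\mathbb E[\zeta(f)\overline{\zeta(g)}]=\int f\bar g\,d\mu,\qquad \mathbb E[\zeta(f)\zeta(g)]=\int f(z)g(\bar z)\,d\mu. \tag{1}$$

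A linear forecaster predicts $Y_t$ by $\sum_{k\ge1}w_kY_{t-k}$, where the $w_k$ are real and absolutely summable. We identify it with its *filter* $\Phi(z)=1-\sum_{k}w_kz^k$. Its population risk and its norm are given by
$$R(\Phi)=\mathbb E\Big[\Big(Y_0-\sum_{k\ge 1}w_kY_{-k}\Big)^2\Big]=\int|\Phi|^2d\mu,\qquad \|\Phi\|^2=\int|\Phi|^2dm=1+\sum_kw_k^2 .$$

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ and $\widetilde\Theta$ hides powers of $\log(d/(\epsilon\delta))$.

### 2.1 Hypothesis Sets

Let $\mathcal H_d$ be the set of real filters of the form
$$\Phi(z)=\prod_{i=1}^d\frac{1-a_iz}{1-b_iz},\qquad a_i,b_i\in\mathbb C,\quad |b_i|<1, \tag{2}$$
and let $\mathcal H_{d,B}=\{\Phi\in\mathcal H_d:\|\Phi\|\le B\}$. The set $\mathcal H_d$ contains the autoregressive forecasters of order $d$ and the ARMA$(d,d)$ forecasters. More generally, it contains every stable linear recursion with a $d$-dimensional state. Its memory is unbounded, since $|b_i|$ may be arbitrarily close to one.

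A learner may be randomized and may return any filter $\widehat\Phi$. We denote by $n_{d,B}(\epsilon,\delta)$ the smallest $n$ for which some learner guarantees, for every process as above,
$$\mathbb P\Big(R(\widehat\Phi)\le\inf_{\Phi\in\mathcal H_{d,B}}R(\Phi)+\epsilon\Big)\ge1-\delta .$$

We will use two elementary facts. First, replacing each $a_i$ with $|a_i|>1$ by $1/\bar a_i$ decreases $|\Phi|$ on $\mathbb T$. We may therefore assume that a comparator has $|a_i|\le1$, and then $\int\log|\Phi|\,dm=0$. Second, for $z\in\mathbb T$, $|b|\le1$ and $0<s\le1$,
$$|1-sbz|^2-s|1-bz|^2=(1-s)(1-s|b|^2)\ge0 . \tag{3}$$

The following example shows why the learner must be allowed to leave the hypothesis set.

**Proposition 1.** *For every $n$ and every learner with output in $\mathcal H_1$, there is a process for which $R(\widehat\Phi)\ge\inf_{\mathcal H_1}R+1/4$ with probability at least $1/4$. The same holds for the set of filters $1-wz$ in place of $\mathcal H_1$, with excess risk $1/16$.*

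**Proof.** Let $Y_t=\xi_t+U+(-1)^tV$, where the three terms are independent and $\xi$ is Gaussian white noise of variance $1/4$. Let the variances of $(U,V)$ be either $(1/2,1/4)$ or $(1/4,1/2)$. The relative entropy between the two laws of $(U,V)$ is $1/4$. By Pinsker's inequality, the two laws of the trajectory are within total variation distance $1/2$. It therefore suffices to show that each admissible output has the stated excess risk for one of the two processes.

The filter $(1\mp z)/(1\mp sz)$ removes the larger component. Letting $s\to1$ and using (3) gives $\inf_{\mathcal H_1}R\le1/2$. On the other hand, $\Phi=(1-az)/(1-bz)$ satisfies $\frac{1-b}2\Phi(1)+\frac{1+b}2\Phi(-1)=1$. Thus $\max\{|\Phi(1)|,|\Phi(-1)|\}\ge1$, and $R(\Phi)\ge3/4$ for one of the processes.

For the second statement, the excess risks of $1-wz$ are $(w-1/4)^2$ and $(w+1/4)^2$. ∎

In particular, empirical risk minimization fails, and no uniform convergence bound holds over all Gaussian processes.

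### 2.2 Frequency Bands

Fix $d\ge1$, $\epsilon,\delta\in(0,1)$ and a regularization parameter $\lambda\in(0,1]$. Write $R_\lambda(\Phi)=R(\Phi)+\lambda\|\Phi\|^2$. From here through Theorem 7, and in Appendix A, we assume that $n\ge3$ and
$$n\ge C_0\,\frac{\Lambda}{\epsilon}\Big(\frac{d\log^6n}{\delta}+\Lambda\Big),\qquad\text{where }\Lambda=\log\frac n\lambda, \tag{4}$$
and $C_0$ is a sufficiently large absolute constant. No other constant depends on $C_0$.

Let $J=\lfloor n/(20\Lambda)\rfloor$ and $N=\lfloor n/2\rfloor$. By (4), $n$, $J$ and $n\delta$ exceed any prescribed absolute constant, and $N+2d+1\le n$.

Divide the upper half circle into $J$ consecutive arcs $A_1,\ldots,A_J$ of length $\pi/J$. The *band* $S_j$ is the open arc with the same midpoint as $A_j$ and twice its length. The bands $S_2,\ldots,S_{J-1}$ lie in the open upper half circle, and those with indices of equal parity are disjoint.

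We localize to the bands with the window of Dolph (1946). Let $\omega=\pi/(2J)$, and let $K$ be the probability density with respect to $m$ that is proportional to $T_N(\cos(\theta/2)/\cos(\omega/2))^2$, where $T_N$ is the Chebyshev polynomial. This expression is an even, non-negative trigonometric polynomial of degree $N$. It is at most $1$ for $\omega\le|\theta|\le\pi$. Its value at $0$ is at least $e^{N\omega}/4$, so its mean is at least $e^{N\omega}/(4(2N+1))$.

Let $\psi_j=2J\,(K*\mathbf 1_{A_j})$, with convolution taken with respect to $m$. Since $N\omega\ge10\Lambda$, the $\psi_j$ are trigonometric polynomials of degree at most $N$ that satisfy
$$0\le\psi_j\le2J,\quad\int\psi_j\,dm=1,\quad\sum_{j=1}^J\big(\psi_j(z)+\psi_j(\bar z)\big)=2J,\quad\psi_j\le\lambda n^{-7}\text{ outside }S_j . \tag{5}$$

A *weight* is a function $F=|P|^2$ on $\mathbb T$, where $P$ is a non-zero complex polynomial of degree at most $2d$. Positive constants are weights. We associate with band $j$ a measure and a loss:
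$$\rho_j=\psi_j\mathbf 1_{S_j}\,\mu+\lambda m,\qquad \mathcal L_j(F)=\int F\,d\rho_j-\int\psi_j\log F\,dm .$$
This is a local form of the criterion of Whittle (1953). With $\sigma_j=\rho_j(\mathbb T)$, a constant weight $p$ has loss $\mathcal L_j(p)=p\sigma_j-\log p$.

## 3. Generalization Bounds

We first show that any choice of one weight per band yields a forecaster whose risk is controlled by the band losses. Given weights $F_1,\ldots,F_J$, define
$$Q(z)=\frac1{2J}\sum_{j=1}^J\big(F_j(z)\psi_j(z)+F_j(\bar z)\psi_j(\bar z)\big).$$
This is an even, non-negative trigonometric polynomial of degree less than $n$. By the Fejér–Riesz theorem (Szegő, 1975, Section 1.2), there is a real polynomial $\Phi_Q$ of degree less than $n$, with $\Phi_Q(0)=1$ and no zeros in the open unit disc, such that
$$Q=\exp\Big(\int\log Q\,dm\Big)\,|\Phi_Q|^2 .$$
Forecasting by factorizing a spectral estimate is classical; see Bhansali (1974).

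**Theorem 2.** *For all weights $F_1,\ldots,F_J$,*
$$1+\log R(\Phi_Q)\le\frac1J\sum_{j=1}^J\mathcal L_j(F_j).$$

**Proof.** Since $1+\log x\le x$, the left-hand side is at most $\int Q\,d\mu-\int\log Q\,dm$. By (5) and the concavity of the logarithm,
$$\int\log Q\,dm\ge\frac1J\sum_j\int\psi_j\log F_j\,dm.$$
By the symmetry of $\mu$, $\int Q\,d\mu=\frac1J\sum_j\int F_j\psi_j\,d\mu$. The Cauchy–Schwarz inequality gives $\sup F_j\le(2d+1)\int F_j\,dm$. By (5), the complement of $S_j$ therefore contributes at most $\lambda\int F_j\,dm$ to $\int F_j\psi_j\,d\mu$. Hence $\int F_j\psi_j\,d\mu\le\int F_j\,d\rho_j$. ∎

The theorem is deterministic, so the weights may depend on the sample in any way. The next lemma describes what the weights must compete with. Call a polynomial *admissible* if it is monic, has degree at most $d$, and has all its zeros in the closed unit disc.

**Lemma 3.** *There is a finite set $\mathcal E\subset(0,\infty)^J$, depending only on $n$, $d$ and $\lambda$, with $\log|\mathcal E|\le Cd\log n$ and the following property. For every $\mu$ and every $\Phi\in\mathcal H_d$, there are $\mathbf q\in\mathcal E$, numbers $\nu_j>0$ and admissible polynomials $P_j$ of degrees $\kappa_j$ such that*
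$$q_j\int|P_j|^2d\rho_j\le4^{\kappa_j}\nu_j\quad\text{for all }j, \tag{6}$$
$$\sum_{j}\kappa_j\le Cd,\qquad \max_jq_j\le \frac J\lambda,\qquad\sum_{j}(\nu_j-\log q_j)\le J\big(1+\log R_\lambda(\Phi)\big)+Cd\log n .$$

The proof is given in Appendix A. On all but $O(d)$ bands we have $P_j=1$, and (6) says that $\mathcal L_j(q_j)\le\nu_j-\log q_j$. The remaining bands are those in which $\Phi$ may cancel a sharp peak of the spectrum.

We now describe the data from which the weights are chosen. By the Fejér–Riesz theorem, $\psi_j=|\chi_j|^2$ for a complex polynomial $\chi_j(z)=\sum_{s=0}^N\chi_{j,s}z^s$. The learner draws independent standard circular complex Gaussian variables $\xi_{j,t}$ and computes
$$W_{j,t}=\sum_{s=0}^N\chi_{j,s}Y_{t+s+1}+\sqrt\lambda\,\xi_{j,t},\qquad 2\le j\le J-1,\quad0\le t\le2d. \tag{7}$$

**Lemma 4.** *The law of the array $W$ is within total variation distance $n^{-2}$ of a law with the following properties. Each row $W_j$ is a centered circular complex Gaussian vector with $\mathbb E[W_{j,s}\overline{W_{j,t}}]=\int z^{s-t}d\rho_j$. The rows with even indices are mutually independent, and so are the rows with odd indices.*

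**Proof.** We have $W_{j,t}=\zeta(z^{t+1}\chi_j)+\sqrt\lambda\,\xi_{j,t}$. Define $W'$ by replacing $\chi_j$ with $\chi_j\mathbf 1_{S_j}$. By (1) and the position of the bands, $W'$ has the stated properties.

Given the process $Y$, both arrays are circular Gaussian with covariance $\lambda I$. Their conditional relative entropy is thus $\|W-W'\|_2^2/\lambda$. By (5), its expectation is at most $J(2d+1)n^{-7}\le n^{-5}$. Pinsker's and Jensen's inequalities complete the proof. ∎

We call the law of $W'$ the *ideal law*. In Sections 4 and 5 we assume that $W$ follows it.

## 4. Estimating Sharp Peaks

A constant weight is a poor choice for a band that contains a tall and narrow peak. A good weight must nearly vanish at the peak. The difficulty is that a polynomial fitted to the data can cancel the realized amplitudes of several nearby frequencies while being large at each of them. We show that the *square* of the fitted polynomial does not suffer from this problem.

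**Theorem 5.** *There is an absolute constant $C_1\ge4$ such that the following holds with $L=C_1\log n$. From the row $W_j$ one can compute a weight $F_j^\circ$ and a number $U_j$ such that, with probability at least $1-n^{-3}$,*
$$\mathcal L_j(F_j^\circ)\le U_j\le\log\int|P|^2d\rho_j+(1+\deg P)L\quad\text{for all admissible }P. \tag{8}$$

**Proof.** We drop the index $j$ from $W$ and $\rho$. For a polynomial $f=\sum_{\mathbf t}c_{\mathbf t}z_1^{t_1}\cdots z_k^{t_k}$ of degree at most $2d$ in each variable, write $W[f]=\sum_{\mathbf t}c_{\mathbf t}W_{t_1}\cdots W_{t_k}$. Wick's formula for circular Gaussian variables gives $\mathbb E|W[f]|^2=\sum_\pi\langle f,f\circ\pi\rangle_{L^2(\rho^k)}$, where $\pi$ ranges over the permutations of the variables. Therefore
$$\mathbb E|W[f]|^2\le k!\int|f|^2d\rho^k,\quad\text{with equality if $f$ is symmetric.} \tag{9}$$

Let $V_k=\prod_{a<b\le k}(z_b-z_a)$. Define, for $k\le d+1$ in the first two formulas and $k\le d$ in the third,
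$$M_k=\int|V_k|^4d\rho^k,\qquad H_k=W[V_k^2],\qquad G_k(z)=W\Big[V_k^2\prod_{i=1}^k(z-z_i)\Big],$$
with $M_0=H_0=G_0=1$. Since $\rho\ge\lambda m$, we have $M_k>0$, and $H_k\ne0$ almost surely. The polynomial $G_k/H_k$ is monic of degree $k$. By Heine's formula (Szegő, 1975, Section 2.2), it is the ratio of Hankel determinants that appears in Prony's method.

We need three moment bounds. By (9), $\mathbb E|H_k|^2=k!\,M_k$. Next, view $G_k(z)^2$ as $W[f]$ for a product $f$ in $2k$ variables. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E|G_k(z)|^4\le(2k)!\Big(\int|V_k|^4\prod_i|z-z_i|^2d\rho^k\Big)^2\le(2k)!\,M_k\int|V_k|^4\prod_i|z-z_i|^4d\rho^k .$$
Integrating over $z$ yields
$$\mathbb E\int|G_k|^4d\rho\le(2k)!\,M_kM_{k+1}. \tag{10}$$
Finally, let $P$ be admissible of degree $k$. The Vandermonde determinant $V_{k+1}$ is unchanged if its column $(z_i^k)_i$ is replaced by $(P(z_i))_i$. Expand along that column and apply Minkowski's inequality in $L^4$. Since $|P|\le2^k$ on $\mathbb T$,
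$$\frac{M_{k+1}}{M_k}\le(k+1)^4\int|P|^4d\rho\le(k+1)^44^k\int|P|^2d\rho . \tag{11}$$

The inequality of Carbery and Wright (2001, Theorem 8) states that a real polynomial $f$ of degree at most $D$ in Gaussian variables, with $\mathbb E|f|>0$, satisfies $\mathbb P(|f|\le t\,\mathbb E|f|)\le CDt^{1/D}$. Apply it to $|H_k|^2$, which has degree $2k$. Apply Markov's inequality to $|H_k|^2$ and to (10). Allow probability $n^{-5}$ for each of these events. With probability at least $1-n^{-3}$, for all $k$ in the ranges above,
$$n^{-Ck}M_k\le|H_k|^2\le n^{Ck}M_k,\qquad\int|G_k|^4d\rho\le n^{C(k+1)}M_kM_{k+1}.$$

Let $\widehat P_k=(G_k/H_k)^2$ and $u_k=n^{C'(k+1)}|H_{k+1}/H_k|^2$, for a large absolute constant $C'$. On the event above, (11) gives
$$\int|\widehat P_k|^2d\rho\le u_k\le n^{C''(k+1)}\int|P|^2d\rho$$
for every admissible $P$ of degree $k$, where $C''$ is absolute.

It remains to bound the logarithmic term of the loss. For all $a\in\mathbb C$ and $t>0$, we have $m\{z:|z-a|\le t\}\le Ct$. Since $\psi_j$ is a probability density bounded by $2J$,
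$$-\int\psi_j\log|z-a|\,dm\le\log J+2J\int\log_+\frac1{J|z-a|}\,dm\le\log J+C\le 2\log n .$$
The polynomial $\widehat P_k$ is monic of degree $2k$, so
$$\mathcal L_j\big(|\widehat P_k|^2/u_k\big)\le1+\log u_k+8k\log n.$$
Let $U_j$ be the minimum of the right-hand side over $0\le k\le d$, and let $F_j^\circ$ be the corresponding weight. ∎

We call $F_j^\circ$ the *certified weight*. Its guarantee has a slack of order $\log n$ per band, so it cannot be used everywhere.

## 5. On-Line Analysis

Let $\mathcal J$ be the set of even indices, or the set of odd indices, in $\{2,\ldots,J-1\}$. We visit these bands in increasing order and predict a constant weight for each from the earlier ones, treating the elements of $\mathcal E$ as experts.

The update is of the Prod type (Cesa-Bianchi et al., 2007). The prediction is chosen to preserve the total mass of the experts, as in defensive forecasting (Vovk et al., 2005). The use of second-order terms to obtain a fast rate follows Gaillard et al. (2014) and Wintenberger (2017). The additional difficulty here is that the masses $\sigma_j$ are arbitrary, so a single band can cause an arbitrarily large loss relative to the others.

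Set
$$\tau_1=12L\log n,\qquad\tau_2=\frac{128\,\tau_1\log n}{\delta},\qquad\tau_3=3\tau_2\log n,\qquad\eta=\frac1{16L\tau_3}.$$
By (4), $\tau_3\le n$. Let $[u]$ denote the projection of $u$ on $[-L,L]$, and let $g(u)=[u]+[u]^2/(4L)$. The function $g$ is continuous, has the sign of $u$, and satisfies $|g(u)|\le\frac54|[u]|$.

Start with $w(\mathbf q)=1$ for all $\mathbf q\in\mathcal E$. For each $j\in\mathcal J$, do the following.

1. Let $p_j$ be the smallest $p>0$ with $\sum_{\mathbf q}w(\mathbf q)\,g(\log(q_j/p))=0$. Put $y_j=p_j|W_{j,0}|^2$.
2. If $y_j>\tau_1$ or $U_j\le-\log p_j$, set $F_j=F_j^\circ$. Otherwise set $F_j=p_j$.
3. Multiply each $w(\mathbf q)$ by $1+\eta\,(1-\min\{y_j,\tau_3\})\,g(\log(q_j/p_j))$.

The root in step 1 exists by the intermediate value theorem. Every factor in step 3 is at least $1/2$, and $\sum_{\mathbf q}w(\mathbf q)$ stays equal to $|\mathcal E|$.

**Theorem 6.** *Fix $\mathbf q\in\mathcal E$, numbers $\nu_j$ and admissible polynomials $P_j$ that satisfy (6), and let $\kappa=\sum_j\kappa_j$. With probability at least $1-\delta/4$,*
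$$\sum_{j\in\mathcal J}\mathcal L_j(F_j)\le\sum_{j\in\mathcal J}(\nu_j-\log q_j)+\frac{C\log^5n}{\delta}\big(\log|\mathcal E|+\kappa+\log n\big).$$

**Proof.** Call $j\in\mathcal J$ *regular* if $\kappa_j=0$ and *exceptional* otherwise. There are at most $\kappa$ exceptional indices.

Let $x_j=p_j\sigma_j$, which is determined by the earlier bands. Then $y_j=x_jE_j$, where the $E_j=|W_{j,0}|^2/\sigma_j$ are independent standard exponential variables. Writing $\mathbb E_j$ for the expectation given the earlier bands, we have
$$\tilde x_j:=\mathbb E_j\min\{y_j,\tau_3\}=x_j(1-e^{-\tau_3/x_j}),\qquad\mathbb E_j\big[x_j\mathbf 1_{y_j\le\tau_1}\big]\le\tau_1 . \tag{12}$$
The quantity $\tilde x_j$ is increasing in $x_j$ and is at most $\min\{x_j,\tau_3\}$. If $x_j\le\tau_2$, then $\tilde x_j\ge x_j-n^{-2}$. If $x_j>\tau_2$, then $\tilde x_j\ge\tau_2/2$.

*Step 1: a bound for truncated losses.* Let $\Delta_j=[\log(q_j/p_j)]$ and
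$$\Gamma_j=\Delta_j-\tilde x_j(e^{\Delta_j}-1).$$
Without the two truncations, $\Gamma_j$ would equal $\mathcal L_j(p_j)-\mathcal L_j(q_j)$. For $|u|\le L$ we have $e^u-1-u\ge u^2/(2+|u|)\ge u^2/(2L)$. Hence
$$\Gamma_j\le(1-\tilde x_j)\,g(\Delta_j)-\frac{(1+\tilde x_j)\Delta_j^2}{4L}.$$

Let $1+Z_j$ be the factor applied to $w(\mathbf q)$ in step 3. Then $\mathbb E_jZ_j=\eta(1-\tilde x_j)g(\Delta_j)$, and
$$\mathbb E_jZ_j^2\le2\eta^2\Delta_j^2(1+\tau_3\tilde x_j)\le\frac{\eta\,(1+\tilde x_j)\Delta_j^2}{8L}.$$
Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, we get $\mathbb E_j[1/(1+Z_j)]\le e^{-\eta\Gamma_j}$. The product of $e^{\eta\Gamma_j}/(1+Z_j)$ over regular $j$ thus has expectation at most one.

The product of $1+Z_j$ over all $j\in\mathcal J$ is at most $|\mathcal E|$, so the product over regular $j$ is at most $2^\kappa|\mathcal E|$. By Markov's inequality, with probability at least $1-n^{-2}$,
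$$\sum_{j\text{ regular}}\Gamma_j\le\frac{\log|\mathcal E|+\kappa+2\log n}{\eta}. \tag{13}$$

*Step 2: removing the truncations.* With probability at least $1-3n^{-2}$, every $j\in\mathcal J$ satisfies (8) and $n^{-3}\le E_j\le3\log n$. Assume this event. Taking $P=1$ in (8) gives $U_j\le\log\sigma_j+L$.

Call a regular $j$ *heavy* if $\tau_2<x_j\le e^L$. We claim that every regular $j$ satisfies
$$\mathcal L_j(F_j)-\mathcal L_j(q_j)\le\Gamma_j+n^{-2}+\mathbf 1_{j\text{ heavy}}\Big(x_j\mathbf 1_{y_j\le\tau_1}-\frac{\tau_2}4\Big). \tag{14}$$

We drop the index $j$. Let $\varphi(u)=u-\log u$. This function is convex, is minimized at $1$, and satisfies $\varphi(u)\ge\max\{1,u/2\}$. Put $x^*=q\sigma$ and $\ell=\mathcal L(F)-\log\sigma$. The left-hand side of (14) equals $\ell-\varphi(x^*)$, and $\ell\le L$ whenever the certified weight is used. Since $\tilde x\le x$,
$$\Gamma\ge\tilde x-\log x-\varphi(xe^{\Delta}), \tag{15}$$
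where $xe^\Delta$ is the projection of $x^*$ on the interval $[xe^{-L},xe^L]$.

*Case $e^{-L}\le x\le e^L$.* The interval contains $1$, so $\varphi(xe^\Delta)\le\varphi(x^*)$. By (15),
$$\ell-\varphi(x^*)\le\Gamma+(\ell+\log x)-\tilde x.$$
There are three possibilities.

- If $F=p$, then $y\le\tau_1$ and $\ell+\log x=x$.
- If $U\le-\log p$, then $\ell+\log x\le0$.
- If $y>\tau_1$, then $\ell+\log x\le2L$ and $x>\tau_1/(3\log n)=4L$.

In each of them $\ell+\log x\le x$, which gives (14) when $x\le\tau_2$. In each of them we also have $\ell+\log x\le x\mathbf 1_{y\le\tau_1}+2L$. This gives (14) when $x>\tau_2$, because then $\tilde x-2L\ge\tau_2/4$.

*Case $x<e^{-L}$.* Here $U\le\log\sigma+L\le-\log p$, so the certified weight is used. It suffices to show that $\Gamma+\varphi(x^*)\ge L$. If $x^*\le xe^L$, then $x^*\le xe^\Delta\le1$, and (15) gives $\Gamma+\varphi(x^*)\ge-\log x\ge L$. Otherwise $\Delta=L$, so $\Gamma\ge L-xe^L\ge L-1$, while $\varphi(x^*)\ge1$.

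*Case $x>e^L$.* Here $x>n^4$ and $y>n\ge\tau_1$, so the certified weight is used. Again it suffices to show that $\Gamma+\varphi(x^*)\ge L$. Note that $\tau_2/2\le\tilde x\le x/2$. If $\Delta\ge-1$, then $x^*\ge xe^\Delta$, so $\varphi(x^*)\ge x^*/2\ge\tilde xe^\Delta$. Thus $\Gamma+\varphi(x^*)\ge\tilde x-1\ge L$. If $\Delta<-1$, then $\Gamma\ge-L+\tilde x/2\ge L$.

This proves (14).

*Step 3: heavy bands.* Let $N_j$ be the number of heavy indices up to and including $j$. Both $N_j$ and the event that $j$ is heavy are determined by the earlier bands. By (12),
$$\mathbb E\sum_{j\text{ heavy}}\frac{x_j\mathbf 1_{y_j\le\tau_1}}{N_j}\le\tau_1(1+\log J)\le2\tau_1\log n .$$
With probability at least $1-\delta/16$, this sum is at most $\tau_2/4$. Each $N_j$ is at most the total number of heavy indices. On this event, the last terms of (14) therefore have a non-positive sum.

*Step 4: exceptional bands.* If the certified weight is used, then $\mathcal L_j(F_j)\le U_j$. Otherwise $y_j\le\tau_1$ and $-\log p_j<U_j$. In both cases,
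$$\mathcal L_j(F_j)\le U_j+x_j\mathbf 1_{y_j\le\tau_1}.$$
For exceptional $j$, (6) and (8) give
$$U_j\le\log(4^{\kappa_j}\nu_j/q_j)+(\kappa_j+1)L\le\nu_j-\log q_j+3\kappa_jL.$$
By (12) and Markov's inequality, with probability at least $1-\delta/16$, the sum of $x_j\mathbf 1_{y_j\le\tau_1}$ over exceptional $j$ is at most $16\tau_1\kappa/\delta$.

To conclude, sum these bounds over $j$. Use (13), the inequality $\mathcal L_j(q_j)\le\nu_j-\log q_j$ for regular $j$, and $1/\eta\le C\log^5n/\delta$. The total probability of failure is at most $\delta/8+4n^{-2}\le\delta/4$. ∎

## 6. Algorithm

The complete algorithm takes $d$, $\delta$, $\lambda$ and the sample as input.

1. Compute the array (7) and the certified weights of Theorem 5.
2. Run the procedure of Section 5 on the even bands and, separately, on the odd bands.
3. Set $F_1=F_J=1/(2J)$ and return $\widehat\Phi=\Phi_Q$.

The output is an autoregressive forecaster of order less than $n$. The following is our main result.

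**Theorem 7.** *Assume (4). For every centered stationary Gaussian process of variance at most one, with probability at least $1-\delta$,*
$$R(\widehat\Phi)\le(1+\epsilon)\inf_{\Phi\in\mathcal H_d}\big(R(\Phi)+\lambda\|\Phi\|^2\big).$$

**Proof.** The infimum is at least $\lambda>0$. Fix $\Phi\in\mathcal H_d$ with $R_\lambda(\Phi)\le e^{\epsilon/4}\inf_{\mathcal H_d} R_\lambda$, and take $\mathbf q$, $\nu_j$ and $P_j$ from Lemma 3.

For $j\in\{1,J\}$, we have $\sigma_j\le2J+1$ and $q_j\le J/\lambda$. Therefore
$$\mathcal L_j(F_j)\le2+\log(2J)\le\nu_j-\log q_j+C\Lambda.$$
Apply Theorem 6 to both parities, and combine it with Theorem 2 and Lemma 3. Under the ideal law, with probability at least $1-\delta/2$,
$$\log R(\widehat\Phi)\le\log R_\lambda(\Phi)+\frac CJ\Big(\frac{d\log^6n}\delta+\Lambda\Big)\le\log R_\lambda(\Phi)+\frac\epsilon4 .$$
The last step uses $J\ge n/(40\Lambda)$ and (4). The output is a function of $W$. By Lemma 4, the same bound holds under the true law with probability at least $1-\delta/2-n^{-2}\ge1-\delta$. Finally, $e^{\epsilon/2}\le1+\epsilon$. ∎

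The guarantee is multiplicative, and $\lambda$ enters (4) only through its logarithm. We can therefore take $\lambda$ exponentially small and dispense with any constraint on the norm.

**Corollary 8.** *Let $B\in[2,\infty]$ and $\epsilon,\delta\in(0,1)$. Then $n_{d,B}(\epsilon,\delta)\le n$ for every $n\ge3$ such that*
$$n\ge C\,\frac{d\min\{d,\log B\}\log^7n}{\epsilon\delta}.$$

**Proof.** The filter $1$ shows that the optimal risk is at most one. If $\log B\le d$, apply Theorem 7 with accuracy $\epsilon/4$ and $\lambda=\epsilon/(4B^2)$.

If $\log B>d$, we compete with all of $\mathcal H_d$. Let $\epsilon'=\epsilon/8$. Given $\Phi\in\mathcal H_d$ with $|a_i|\le1$, multiply every $b_i$ by $1-\epsilon'/d$. By (3), the new filter has risk at most $R(\Phi)/(1-\epsilon')$. Its modulus on $\mathbb T$ is at most $(2d/\epsilon')^d$. Theorem 7 with accuracy $\epsilon'$ and $\lambda=\epsilon'(\epsilon'/2d)^{2d}$ gives
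$$R(\widehat\Phi)\le(1+\epsilon')\Big(\frac{\inf_{\mathcal H_d}R}{1-\epsilon'}+\epsilon'\Big)\le\inf_{\mathcal H_d}R+\epsilon .$$

In both cases $\Lambda=O(\min\{d,\log B\}\log n)$, so (4) holds. ∎

## 7. Lower Bounds

The bounds in this section hold for all learners, with no restriction on the memory of the filter returned. The first shows that the confidence cannot be amplified: a strong periodic component may be nearly absent from the entire trajectory.

**Theorem 9.** *For $d\ge2$, $B\ge2$, $\epsilon\le1/16$ and $\delta<1/16$,*
$$n_{d,B}(\epsilon,\delta)\ge c\,\frac{\min\{d,1/\epsilon\}}{\epsilon\delta}.$$

**Proof.** Let $k=\min\{\lfloor d/2\rfloor,\lfloor1/(8\epsilon)\rfloor\}$. Draw $\theta_1,\ldots,\theta_k$ independently and uniformly from $[0,\pi]$. Given these frequencies, let
$$Y_t=\xi_t+2\sqrt\epsilon\sum_{i=1}^k(\gamma_i\cos\theta_it+\gamma_i'\sin\theta_it),$$
where $\xi$ is Gaussian white noise of variance $1/2$ and the $\gamma_i,\gamma_i'$ are independent standard Gaussian variables. This is a stationary Gaussian process of variance at most one, and
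$$R(\Phi)=\tfrac12\|\Phi\|^2+4\epsilon\sum_i|\Phi(e^{\mathrm i\theta_i})|^2 .$$

In (2), take $a=e^{\pm\mathrm i\theta_i}$ and $b=sa$, and let $s\to1$. By (3), the optimal risk over $\mathcal H_{d,B}$ is $1/2$. Success therefore requires $\|\widehat\Phi-1\|^2\le2\epsilon$ and $|\widehat\Phi(e^{\mathrm i\theta_i})|\le1/2$ for all $i$. If $\widehat\Phi$ is independent of $\theta_i$, then Markov's inequality shows that these conditions hold with probability at most $8\epsilon\le1/2$.

The squared amplitude $4\epsilon(\gamma_i^2+\gamma_i'^2)$ is exponential with mean $8\epsilon$. Let $\mathcal A_i$ be the event that it falls below its quantile of level
$$p=\min\{1/(2k),\,1-e^{-1/(64n\epsilon)}\}.$$
On $\mathcal A_i$ it is at most $1/(8n)$. Condition on all the $\gamma$, $\gamma'$ and $\theta$. On $\mathcal A_i$, deleting the $i$th sinusoid changes the law of the sample by at most $1/8$ in relative entropy, hence by at most $1/4$ in total variation. After the deletion, the sample does not depend on $\theta_i$.

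Averaging over the frequencies, the learner fails with probability at least $1/4$ given that $\mathcal A_i$ is the only one of these events to occur. Therefore
$$\delta\ge\tfrac14kp(1-p)^{k-1}\ge kp/8 .$$
Since $\delta<1/16$, the minimum defining $p$ is attained by its second term. It follows that $1/(64n\epsilon)\le2p\le16\delta/k$. ∎

The second bound shows that the factor $\min\{d,\log B\}$ is necessary. A filter of large norm can profit from a deep valley in the spectrum, and a short sample does not reveal how deep the valley is.

**Theorem 10.** *Let $\epsilon\le1/1600$, $\delta\le1/4$ and $k=\lfloor\min\{d,\log_2B\}\rfloor$. If $k\ge C\log(d/\epsilon)$, then $n_{d,B}(\epsilon,\delta)\ge c\,dk/\epsilon$.*

**Proof.** Let $r=\lfloor d/k\rfloor$ and $w=160\epsilon/k$. Define
$$\Psi(z)=\Big(\frac{1-(1-2w)z}{1-(1-w)z}\Big)^k=\Big(1+\frac{wz}{1-(1-w)z}\Big)^k,\qquad\Phi^*(z)=\Psi(z^r).$$
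On $\mathbb T$ we have $|\Psi|\le2^k$, so $\Phi^*\in\mathcal H_{d,B}$. By (3), $|\Psi|^2\ge(1-2w)^k\ge1/2$. The identity $|1-(1-u)z|^2=u^2+(1-u)|1-z|^2$ on $\mathbb T$ shows that $|\Psi(e^{\mathrm i\theta})|^2\ge2^k$ for $|\theta|\le w$. Thus $|\Phi^*|^2\ge2^k$ on a set of $m$-measure $w/\pi$.

Consider the spectral densities, with respect to $m$,
$$f_0=\frac1{4|\Phi^*|^2},\qquad f_1=f_0+\alpha,\qquad\text{where }\alpha=e^{-k/4}.$$
Both are bounded by one.

We first show that no filter $\Phi$ has excess risk at most $\epsilon$ for both. Such a filter would satisfy $\int|\Phi|^2f_0\,dm\le1/4+\epsilon$ and $\alpha\|\Phi\|^2\le2$. Hence
$$\int|\Phi|^2(f_0+\epsilon\alpha)\,dm\le\tfrac14+3\epsilon.$$
On the other hand, $\int\log|\Phi|\,dm\ge0$ and $\int\log|\Phi^*|\,dm=0$. The assumption on $k$ gives $\log(\epsilon\alpha2^k)\ge k/4$. By Jensen's inequality, the same integral is at least
$$\frac14\exp\int\log\big(1+4\epsilon\alpha|\Phi^*|^2\big)dm\ge\frac14\Big(1+\frac{kw}{4\pi}\Big)>\frac14+3\epsilon ,$$
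which is a contradiction.

Next, suppose that $n\le rk/(1024w)$. We show that the two samples cannot be told apart. Under $f_0$, the process is the output of the causal filter $1/\Phi^*$ driven by white noise of variance $1/4$. Let $G$ be the $n\times n$ lower triangular Toeplitz matrix of $1/\Phi^*$. The covariance matrix of the sample satisfies $\Sigma\succeq GG^\top/4$, and $G^{-1}$ is the corresponding matrix of $\Phi^*$.

Let $\Psi_t$ be the Taylor coefficients of $\Psi$. For every $u>0$,
$$\operatorname{tr}\Sigma^{-1}\le4n\sum_{t\le n/r}\Psi_t^2\le4n\,e^{2un/r}\sup_{|z|=e^{-u}}|\Psi(z)|^2\le4n\exp\Big(\frac{2un}r+\frac{2kw}u\Big).$$
Optimizing over $u$ gives $\operatorname{tr}\Sigma^{-1}\le4n\exp(4\sqrt{kwn/r})\le4ne^{k/8}$.

The relative entropy of $\mathcal N(0,\Sigma+\alpha I)$ with respect to $\mathcal N(0,\Sigma)$ is at most $\frac\alpha2\operatorname{tr}\Sigma^{-1}\le2ne^{-k/8}$. This is at most $1/8$, since $n\le d^2/\epsilon$ and $k\ge C\log(d/\epsilon)$. The two laws are thus within total variation distance $1/4$.

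A learner that succeeds with probability $3/4$ under each would, with positive probability, return a filter that is good for both. Therefore $n_{d,B}(\epsilon,\delta)>rk/(1024w)\ge c\,dk/\epsilon$. ∎

Combining the upper and lower bounds yields the following result.

**Corollary 11.** *Let $d\ge2$, $\epsilon\le1/1600$ and $\delta<1/16$.*

1. *For fixed $\delta$, $\;n_{d,\infty}(\epsilon,\delta)=\widetilde\Theta(d^2/\epsilon)$.*
2. *If $\epsilon\le1/d$ and $2\le B\le(d/\epsilon)^{O(1)}$, then $n_{d,B}(\epsilon,\delta)=\widetilde\Theta(d/(\epsilon\delta))$.*

**Proof.** Both upper bounds follow from Corollary 8, and the second lower bound is Theorem 9. The first lower bound follows from Theorem 10 when $d\ge C\log(d/\epsilon)$. Otherwise $d=O(\log(1/\epsilon))$, and it follows from Theorem 9. ∎

We end this section with two observations on the assumptions.

First, Proposition 1 and Theorem 9 use non-ergodic processes only for convenience. Multiply the covariance at lag $t$ by $s^{|t|}$, with $s<1$. This produces an ARMA process with a positive spectral density, which is geometrically mixing. As $s\to1$, the law of the sample converges in total variation and the risk of each filter converges. By Fatou's lemma, a guarantee valid for all these mixing processes also holds in the limit.

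Second, stationarity alone does not suffice. In the proof of Theorem 9, take $k=1$ and multiply the sinusoid by an independent variable equal to $0$ or $\sqrt2$ with equal probability. The covariances, and hence the risks, are unchanged. With probability $1/2$ the sample carries no information about $\theta_1$. Every learner therefore fails with probability at least $1/4$ for some $\theta_1$, whatever the sample size.

## 8. Conclusion

One trajectory of any stationary Gaussian process suffices to compete, in population risk, with every linear state space forecaster of a given order. The excess risk decreases as $1/n$ up to logarithmic factors, and no measure of dependence enters the bound. What the lack of mixing does cost is proper learning and a logarithmic dependence on the confidence.

Three questions remain. Our algorithm maintains $n^{O(d)}$ experts, and we have not given an implementation whose running time is polynomial in $d$. When $1/\delta$ and $\log B$ are both large, our upper bound involves their product while our lower bounds involve only their sum. Finally, we have treated only scalar processes.

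## Appendix A. Proofs

**Proof of Lemma 3.** We may assume that $|a_i|\le1$. We may also assume that $r:=R_\lambda(\Phi)\le2$, by replacing $\Phi$ with $1$ if necessary. Thus $r\in[\lambda,2]$.

Let $F^*=|\Phi|^2/r$. After conjugating the parameters,
$$F^*(z)=\frac1r\prod_i\frac{|z-a_i|^2}{|z-b_i|^2}\quad\text{on }\mathbb T.$$
Define
$$\nu_j=\int F^*\psi_j\,d(\mu+\lambda m),\qquad\beta_j=\int\psi_j\log F^*\,dm .$$
By (5) and symmetry, $\sum_j\nu_j=J$ and $\sum_j\beta_j=-J\log r$. By Jensen's inequality,
$$\lambda e^{\beta_j}\le\lambda\int F^*\psi_j\,dm\le\nu_j\le J. \tag{16}$$

Let $z_j$ be the midpoint of $S_j$ and let $h=2\pi/J\le1$, so that $|z-z_j|\le h/2$ on $S_j$. For $|a|\le1$, put $D_j(a)=\max\{|z_j-a|,h\}$. Say that $a$ is *near* band $j$ if $|z_j-a|<h$. Let $P_j$ be the product of the factors $z-a_i$ over the $a_i$ that are near band $j$, and define
$$v_j=-\log r+2\sum_i\log\frac{D_j(a_i)}{D_j(b_i)},\qquad e_j=\sum_i\Big(\frac h{D_j(a_i)}+\frac h{D_j(b_i)}\Big).$$
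For $t\ge h$, at most $Ct/h$ of the points $z_j$ lie within distance $t$ of a given point. Therefore $\sum_j\kappa_j\le Cd$ and $\sum_je_j\le Cd\log n$. Also $e_j\ge h$, since $D_j\le2$.

Let $z\in S_j$. For every $a$ we have $\log(|z-a|/D_j(a))\le h/D_j(a)$. If $a$ is not near band $j$, we also have $\log(|z-a|/D_j(a))\ge-h/D_j(a)$. If $a$ is near band $j$, then $D_j(a)=h\le1$. It follows that
$$F^*\ge e^{v_j-2e_j}|P_j|^2\quad\text{on }S_j. \tag{17}$$

Next, we claim that
$$\int\psi_j\Big|\log\frac{|z-a|}{D_j(a)}\Big|\,dm\le\frac{Ch}{D_j(a)}.$$
If $a$ is not near band $j$, the integral over $S_j$ is at most $h/D_j(a)$ by the preceding paragraph. If $a$ is near band $j$, it is at most $2J\int_{|z-a|\le2h}|\log(|z-a|/h)|\,dm\le C$. In both cases, by (5), the integral outside $S_j$ is at most $Cn^{-7}\log n\le Ch$. This proves the claim. Consequently, for an absolute constant $C_2\ge2$,
$$|\beta_j-v_j|\le C_2e_j. \tag{18}$$

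The vector $\mathbf u$ with coordinates $u_j=v_j-(C_2+1)e_j$ is a function of $(a_1,\ldots,a_d,b_1,\ldots,b_d,\log r)$ only. Each coordinate is $O(J)$-Lipschitz in each of these parameters. Let the parameters range over $n^{-4}$-nets of the closed unit disc and of $[\log\lambda,\log2]$, and let $\mathcal E$ consist of the resulting vectors $(e^{u_j})_j$. Since $\log(1/\lambda)\le n$, we have $\log|\mathcal E|\le Cd\log n$.

Some $\mathbf q\in\mathcal E$ satisfies $|\log q_j-u_j|\le h\le e_j$ for all $j$. By (18),
$$\beta_j-(2C_2+2)e_j\le\log q_j\le\min\{\beta_j,\,v_j-2e_j\}.$$
Summing the lower bound gives $\sum_j(\nu_j-\log q_j)\le J(1+\log r)+Cd\log n$. The upper bound and (16) give $q_j\le J/\lambda$. Finally, $|P_j|^2\le4^{\kappa_j}$ on $\mathbb T$, so (16) and (17) yield
$$q_j\int|P_j|^2d\rho_j\le\int F^*\psi_j\,d\mu+4^{\kappa_j}\lambda\int F^*\psi_j\,dm\le4^{\kappa_j}\nu_j ,$$
which is (6). ∎
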